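\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\vect{1}}
\newcommand{\va}{\vect{a}}
\newcommand{\vb}{\vect{b}}
\newcommand{\vd}{\vect{d}}
\newcommand{\ve}{\vect{e}}
\newcommand{\vg}{\vect{g}}
\newcommand{\vz}{\vect{z}}
\newcommand{\vxi}{\vect{\xi}}
\newcommand{\gam}{\vect{\gamma}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Proj}{\mathcal{P}_{\Omega}}
\newcommand{\Xt}{\widetilde{X}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Short Convergence Proof for the Inexact Bregman\\ Sparse Newton Method in Optimal Transport}
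\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Inexact Bregman Sparse Newton (IBSN) method of Pan, Li, Dai and Yan solves discrete optimal transport (OT) by running sparse Newton iterations inside an entropic proximal loop. Its convergence proof rests on spectral and perturbation bounds for the sparsified Hessian and on a general theory of inexact proximal methods. In this paper, we prove the full convergence result without either ingredient. For the inner loop, global convergence needs only the diagonal shift in the Newton system, and near the solution the sparsification removes no entry, so the quadratic rate follows from Taylor's theorem. For the outer loop, one identity at the last iterate gives both the rate and the convergence of the plans. The shorter proof also gives more. The inner tolerances need only tend to zero rather than be summable, the limit is the optimal plan of maximum entropy, and the $O(\eta/K)$ last-iterate rate holds for every bounded sequence of tolerances.
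\end{abstract}

\section{Introduction}

Optimal transport (OT) compares two probability distributions through the least cost of moving one onto the other, and it is widely used in learning, imaging and statistics~\cite{peyre}. For a cost matrix $C\in\R^{m\times n}$ and positive probability vectors $\va\in\R^m$ and $\vb\in\R^n$, it is the linear program
\begin{equation}\label{eq:ot}
f^\star:=\min_{X\in\Omega}f(X),\qquad f(X):=\langle C,X\rangle,\qquad
\Omega:=\{X\ge0\mid X\one_n=\va,\ X^\top\one_m=\vb\}.
\end{equation}
Adding $\eta\phi(X)$ to the objective, where $\phi(X)=\sum_{i,j}X_{ij}\log X_{ij}$ and $\eta>0$, makes the problem accessible to the Sinkhorn algorithm~\cite{cuturi} but changes its solution. Entropic proximal point methods remove this bias by solving a sequence of regularized problems, each only approximately~\cite{xie,yang}.

The Inexact Bregman Sparse Newton (IBSN) method of Pan, Li, Dai and Yan~\cite{pan} solves the $k$-th of these problems to a tolerance $\mu_k$, using Newton steps with a sparsified Hessian. The main result of~\cite{pan} is that this method converges. It has three parts:
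\begin{enumerate}
\item[(I)] The inner iterates converge to the solution of the subproblem~\cite[Theorem 5.2]{pan}.
\item[(II)] This convergence is locally quadratic~\cite[Theorem 5.3]{pan}.
\item[(III)] If $\sum_k\mu_k<\infty$, the outer iterates and their feasible roundings converge to the same solution of~\eqref{eq:ot}. If $\mu_k=O((k+1)^{-p})$, the objective gap after $K$ steps is $O(\eta\log K/K)$ for $p=2$ and $O(\eta/K)$ for $p>2$~\cite[Section 5.2]{pan}.
\end{enumerate}
Parts (I) and (II) are derived there from three theorems on the sparsified Hessian, which describe its kernel, its extreme eigenvalues and its error, and from seven lemmas in the appendix. Part (III) is deduced from two theorems of Yang and Toh~\cite{yang}.

In this paper, we prove all three parts directly, for the same algorithm and with no added hypothesis. Beyond calculus and compactness, the only tool is Pinsker's inequality.

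\medskip
\noindent{\bf Contribution.} There are two simplifications, and Appendix~\ref{app:proofs} contains the complete proofs.
\begin{itemize}
\item We prove (I) and (II) with no positive lower bound on the eigenvalues of the sparsified Hessian and no estimate of its error. The diagonal shift already forces descent. Near the solution, the threshold lies below every entry to which it is applied, so the Hessian is exact.
\item We prove (III) from one identity at the last iterate, with no descent inequality and no summation of errors. As a result, $\mu_k\to0$ replaces summability, the limit is identified, and the factor $\log K$ disappears.
\end{itemize}

\noindent{\bf Notation.} We write $V:=\{\vz\in\R^n\mid\one_n^\top\vz=0\}$ and $\osc(\vz):=\max_jz_j-\min_jz_j$. The norm $\|\cdot\|$ is Euclidean on vectors and spectral on matrices, and $Q_{i\cdot}$ is row $i$ of $Q$. A matrix is \emph{positive} if all its entries are. For symmetric matrices, ``$A\preceq B$ on $V$'' means that $\vz^\top A\vz\le\vz^\top B\vz$ for all $\vz\in V$. For a probability vector $\vect q$, let $\Var_{\vect q}(\vz):=\sum_jq_jz_j^2-(\sum_jq_jz_j)^2$. We set $0\log0=0$.

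\section{Related Work}

\noindent{\bf Sparse Newton methods for OT.} Sparsified Hessians are used for entropic OT in~\cite{sns,ssns,pins}. The local analysis in~\cite{pan} is modeled on that of Tang and Qiu~\cite{ssns} and proceeds by controlling the sparsification error. The extension to barycenters in~\cite{bary} likewise develops kernel, spectral and error bounds.

\medskip
\noindent{\bf Regularized Newton methods.} Shifting the Hessian by a multiple of the gradient norm is a known way to combine global convergence with a local quadratic rate; see Li, Fukushima, Qi and Yamashita~\cite{li} and Polyak~\cite{polyak}. Our line search and Taylor estimates are the classical ones for Newton methods~\cite[Chapter 3]{nocedal}. What we add is the observation that they apply to IBSN with no perturbation analysis.

\medskip
\noindent{\bf Inexact Bregman proximal point.} Yang and Toh~\cite{yang} introduced the stopping test used in IBSN and analyzed it for general convex objectives. They sum a one-step inequality, so every past tolerance enters their bound. The convergence proof for PINS~\cite{pins} also assumes summable errors.

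\medskip
\noindent{\bf Proximal steps as annealing.} Our outer argument starts from a known fact: the $K$-th entropic proximal iterate is a diagonal scaling of the matrix $(e^{-KC_{ij}/\eta})_{ij}$~\cite[Chapter 4]{peyre}. Kemertas, Jepson and Farahmand~\cite[Section 4.1]{mdot} show that an exact step from any matrix of this form lands on the entropic regularization path. Hou, Tang and Toh~\cite[Eq.~(3.10)]{hou} record the form for inexact steps and prove linear rates for exact steps. Annealed Sinkhorn schemes are studied in~\cite{chizat,lipinski}. On the path itself, the bound of the bias by the range of the entropy and the convergence to the maximum-entropy solution are classical~\cite{cominetti,weed}, \cite[Proposition 4.1]{peyre}. We adapt those arguments to inexact iterates through a divergence identity of the kind used by Csisz\'ar~\cite{csiszar}. The link is that the test of~\cite{yang} certifies near-optimality for the entropic problem with parameter $\eta/K$.

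\section{Background}

This section recalls the subproblem of IBSN and its derivatives. For $Y\ge0$ and positive $X$, the Bregman divergence of $\phi$ is
\[
D_\phi(Y,X):=\sum_{i,j}\Big(Y_{ij}\log\frac{Y_{ij}}{X_{ij}}-Y_{ij}+X_{ij}\Big)\ge0 .
\]
If both matrices have total mass one, Pinsker's inequality~\cite[Lemma 11.6.1]{cover} states that
\begin{equation}\label{eq:pinsker}
\Big(\sum_{i,j}|Y_{ij}-X_{ij}|\Big)^2\le2D_\phi(Y,X).
\end{equation}

Given a positive $X^k$, the proximal subproblem is to minimize $f(X)+\eta D_\phi(X,X^k)$ over $\Omega$. IBSN works with its semi-dual objective and an associated positive row-stochastic matrix,
\begin{equation}\label{eq:semidual}
\begin{aligned}
\cL^k(\gam)&:=-\vb^\top\gam+\eta\sum_ia_i\log\sum_jX^k_{ij}e^{(\gamma_j-C_{ij})/\eta},\\
[P^k(\gam)]_{ij}&:=\frac{X^k_{ij}e^{(\gamma_j-C_{ij})/\eta}}{\sum_lX^k_{il}e^{(\gamma_l-C_{il})/\eta}}.
\end{aligned}
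\end{equation}
The function $\cL^k$ is infinitely differentiable. Its gradient is $g^k(\gam)=P^k(\gam)^\top\va-\vb$. This is a difference of probability vectors, so it lies in $V$ and has norm at most $2$. The Hessian is $H^k(\gam)=\cH(P^k(\gam))$, where, for any row-stochastic $Q$,
\[
\cH(Q):=\frac1\eta\big(\diag(Q^\top\va)-Q^\top\diag(\va)Q\big),
\qquad\text{so that}\qquad
\vz^\top\cH(Q)\vz=\frac1\eta\sum_ia_i\Var_{Q_{i\cdot}}(\vz).
\]
Each variance lies in $[0,\|\vz\|^2]$. It vanishes for constant $\vz$, and for no other $\vz$ if the weights are positive. Hence
\begin{equation}\label{eq:H}
0\preceq\cH(Q)\preceq I/\eta,\qquad \cH(Q)\one_n=\vect0,\qquad H^k(\gam)\text{ is positive definite on }V.
\end{equation}

\section{Methodology}

The method described in this section is that of~\cite{pan}. We restate it to fix the notation.

\subsection{The sparsified Hessian}

Fix an index $i^\star$ that maximizes $a_i$. Let $P$ be row-stochastic and $\rho\in[0,1/n)$. The matrix $P_\rho$ is obtained by setting to zero the entries smaller than $\rho$ in every row other than $i^\star$, and then dividing each row by its sum. Every row of $P$ has an entry of at least $1/n$, so $P_\rho$ is well defined and row-stochastic. The sparsified Hessian is $\cH(P_\rho)$.

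\subsection{The IBSN algorithm}

\begin{algorithm}[ht]
\caption{IBSN~\cite{pan}}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $X^0=\va\vb^\top$, $\eta\in(0,m/2)$, tolerances $\mu_k>0$, $\sigma\in(0,1/2)$, $\beta\in(0,1)$.
\FOR{$k=0,1,\dots$}
\STATE Choose a starting point $\gam^{k,1}\in V$.
\FOR{$v=1,2,\dots$}
\STATE Set $\gam\gets\gam^{k,v}$, $P\gets P^k(\gam)$, $\vg\gets g^k(\gam)$ and $\rho\gets\eta\|\vg\|/(mn)$.
\STATE Set $B\gets\cH(P_\rho)+\|\vg\|I$ and $\vd\gets-B^{-1}\vg$, with $\vd\gets\vect0$ if $\vg=\vect0$.
\STATE Let $t$ be the first of $1,\beta,\beta^2,\dots$ with $\cL^k(\gam+t\vd)\le\cL^k(\gam)+\sigma t\,\vg^\top\vd$ (Armijo test).
\STATE Set $\gam^{k,v+1}\gets\gam+t\vd$ and $X\gets\diag(\va)P^k(\gam^{k,v+1})$.
\STATE If $D_\phi(\Proj(X),X)\le\mu_k$, set $X^{k+1}\gets X$, $\Xt^{k+1}\gets\Proj(X)$ and leave the inner loop.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

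Algorithm~\ref{alg} gives the full method. The bounds $\eta<m/2$ and $\|\vg\|\le2$ ensure that $\rho<1/n$. In~\cite{pan}, $\sigma=10^{-4}$, $\beta=0.8$, and $\gam^{k,1}$ is a centered Sinkhorn warm start; our proofs allow any starting point in $V$. The map $\Proj$ may be the Euclidean projection onto $\Omega$, the Bregman projection, or the rounding procedure of~\cite{altschuler}. We use only that it takes values in $\Omega$ and satisfies
\begin{equation}\label{eq:round}
D_\phi(\Proj(X),X)\to0\quad\text{whenever $X$ tends to a positive matrix in $\Omega$.}
\end{equation}
Appendix~\ref{app:round} checks this for all three choices.

\section{Theoretical Analysis}

We treat the inner loop first, which gives (I) and (II), and then the outer loop, which gives (III).

\subsection{Inner convergence analysis}

Fix $k$, and let the inner loop run without its stopping test. A single criterion for the line search serves both the global and the local analysis.

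\begin{lemma}\label{lem:step}
At every inner iteration $\vd\in V$, so all iterates lie in $V$. A stepsize $t>0$ passes the Armijo test if
\begin{equation}\label{eq:crit}
tH^k(\vxi)\preceq2(1-\sigma)B\ \text{ on }V\qquad\text{for all $\vxi$ in the segment }[\gam,\gam+t\vd].
\end{equation}
In particular, the line search ends with $t\ge\min\{1,\beta\eta\|\vg\|\}$.
\end{lemma}

This bound on $t$ comes from the shift $\|\vg\|I$. It degenerates only when the gradient is small, so it is enough for global convergence.

\begin{theorem}\label{thm:inner}
The function $\cL^k$ has a unique minimizer $\gam^{k\star}$ on $V$. As $v\to\infty$, we have $g^k(\gam^{k,v})\to\vect0$ and $\gam^{k,v}\to\gam^{k\star}$. Moreover, the stopping test is met after finitely many inner iterations.
\end{theorem}

Next we turn to the rate. As $\gam\to\gam^{k\star}$, the threshold $\rho$ tends to zero while $P^k(\gam)$ tends to a positive matrix. Close to the solution, therefore, nothing is discarded, and the step is an ordinary regularized Newton step.

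\begin{theorem}\label{thm:rate}
For each fixed $k$, there are constants $r,L>0$ such that the full step $t=1$ is accepted whenever $\|\gam^{k,v}-\gam^{k\star}\|\le r$, and
\[
\|\gam^{k,v+1}-\gam^{k\star}\|\le L\|\gam^{k,v}-\gam^{k\star}\|^2\qquad\text{for every }v\ge1 .
\]
\end{theorem}

Theorems~\ref{thm:inner} and~\ref{thm:rate} contain (I) and (II). Their proofs do not use the dense row $i^\star$. The statement of (II) asserts only that $L$ exists, but its proof in~\cite{pan} also yields a formula for $L$. Appendix~\ref{app:const}, which the theorems do not depend on, gives a smaller explicit constant.

\subsection{Global convergence}

By Theorem~\ref{thm:inner}, $X^K$ and $\Xt^K$ are defined for every $K\ge1$. Let $X^\star$ be the solution of~\eqref{eq:ot} that minimizes $\phi$, that is, the optimal plan of maximum entropy. It exists and is unique because $\phi$ is continuous and strictly convex, and the solution set is nonempty, compact and convex.

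\begin{theorem}\label{thm:outer}
For every $K\ge1$,
\begin{equation}\label{eq:gap}
0\le f(\Xt^K)-f^\star\le\frac\eta K\big(D_\phi(X^\star,X^0)+\mu_{K-1}\big).
\end{equation}
If $\mu_k\to0$, then $X^K\to X^\star$ and $\Xt^K\to X^\star$.
\end{theorem}

Summable tolerances tend to zero and are bounded, so Theorem~\ref{thm:outer} contains (III). In place of our single term $\mu_{K-1}$, the estimate behind (III) has $\sum_{k<K}\mu_k+2\sum_{k<K}(k+1)\mu_k$, which is the origin of its logarithm. The $O(\eta/K)$ rate now also covers the tolerances in the experiments of~\cite{pan}, which have a positive floor and so are not summable.

The reason that past errors do not matter is simple. An inexact solve changes only the row and column scalings of the iterate, and such scalings change $D_\phi(\cdot,X^K)$ by a constant on $\Omega$.

\section{Conclusion}

We have given a short and self-contained proof of the convergence guarantees of IBSN. The inner loop is a regularized Newton method whose Hessian is exact near the solution. The outer loop is controlled by its most recent stopping test alone, which weakens the condition on the tolerances and sharpens the last-iterate bound. Appendix~\ref{app:lim} describes the scope of the argument.

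\appendix

\section{Limitations}\label{app:lim}

As in~\cite{pan}, the Newton systems are assumed to be solved exactly, and the local constants depend on $k$. The neighborhood in which nothing is discarded can be very small when $\eta$ is small; the estimates of Appendix~\ref{app:const} hold outside it as well. We do not study the cost of the conjugate gradient solver, for which the spectral bounds of~\cite{pan} remain relevant. Finally, the outer argument uses the linearity of $f$, so it does not replace the theory of~\cite{yang} for general convex objectives.

\section{Maps onto the transport polytope}\label{app:round}

We verify~\eqref{eq:round}. Let $X\to\bar X$, where $\bar X\in\Omega$ is positive. For the Bregman projection, $D_\phi(\Proj(X),X)\le D_\phi(\bar X,X)\to0$. For the other two maps it suffices, by continuity of $D_\phi$ at $(\bar X,\bar X)$, to see that $\Proj(X)\to\bar X$. The Euclidean projection is continuous and fixes $\bar X$. The rounding of~\cite{altschuler} scales each row whose sum exceeds $a_i$ down to that sum, does the same for the columns, and adds a nonnegative matrix that restores the marginals. The scaling factors tend to one, so the scaled matrix tends to $\bar X$ and the added mass tends to zero.

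\section{Proofs of Theoretical Results}\label{app:proofs}

In the first three proofs $k$ is fixed, and we write $\cL,P,g,H,\gam^\star$ for $\cL^k,P^k,g^k,H^k,\gam^{k\star}$. By~\eqref{eq:H} and $\|\vg\|\le2$,
\begin{equation}\label{eq:B}
\|\vg\|I\preceq B\preceq(2+1/\eta)I,\qquad B\one_n=\|\vg\|\one_n .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
If $\vg=\vect0$, then $\vd=\vect0$ and every stepsize passes. Otherwise $\|\vg\|\one_n^\top\vd=\one_n^\top B\vd=-\one_n^\top\vg=0$, so $\vd\in V$. Since $\vg=-B\vd$, Taylor's theorem gives a point $\vxi\in[\gam,\gam+t\vd]$ with
\[
\cL(\gam+t\vd)-\cL(\gam)-\sigma t\,\vg^\top\vd=\frac t2\,\vd^\top\big(tH(\vxi)-2(1-\sigma)B\big)\vd .
\]
This proves the criterion~\eqref{eq:crit}. Every $t\le\eta\|\vg\|$ meets it, because then $tH(\vxi)\preceq\|\vg\|I\preceq B$, and $2(1-\sigma)>1$. So the search ends. If it returns $t<1$, then $t/\beta$ was rejected, and hence $t>\beta\eta\|\vg\|$.
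\end{proof}

\subsection{Proof of Theorem~\ref{thm:inner}}

\begin{proof}
Let $\kappa:=\min_{i,j}(\eta\log X^k_{ij}-C_{ij})$. In each logarithm in~\eqref{eq:semidual}, keep only a term with the largest $\gamma_j$. This gives
\[
\cL(\gam)\ge\kappa+\sum_jb_j\big(\max_l\gamma_l-\gamma_j\big)\ge\kappa+\osc(\gam)\min_jb_j .
\]
On $V$ we have $\osc(\gam)\ge\max_j|\gamma_j|$, so the sublevel sets of $\cL$ in $V$ are compact. By~\eqref{eq:H}, $\cL$ is strictly convex on $V$. It therefore has a unique minimizer $\gam^\star$ there. Since $g$ takes values in $V$, this minimizer is the unique zero of $g$ in $V$.

By the Armijo test, Lemma~\ref{lem:step} and~\eqref{eq:B}, each step lowers $\cL$ by at least
\[
-\sigma t\,\vg^\top\vd\ \ge\ \sigma\min\{1,\beta\eta\|\vg\|\}\,\frac{\|\vg\|^2}{2+1/\eta}.
\]
As $\cL$ is bounded below, $g(\gam^{k,v})\to\vect0$. The iterates stay in a compact sublevel set, and each cluster point is a zero of $g$. Hence $\gam^{k,v}\to\gam^\star$.

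Finally, $\diag(\va)P(\gam^{k,v})$ tends to the positive matrix $\diag(\va)P(\gam^\star)$, which lies in $\Omega$ because $g(\gam^\star)=\vect0$. By~\eqref{eq:round} and $\mu_k>0$, the stopping test is eventually met.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

\begin{proof}
At $\gam=\gam^\star$ we have $\vd=\vect0$ and $t=1$. Regard $\vg,\rho,B,\vd$ as functions of $\gam\in V\setminus\{\gam^\star\}$, and let $\ve:=\gam-\gam^\star\to\vect0$. Then $\vg=O(\|\ve\|)$, so $\rho\to0$, while $P(\gam)$ tends to the positive matrix $P(\gam^\star)$. Thus $P_\rho=P(\gam)$ for all small $\ve$, and
\[
B=H(\gam)+\|\vg\|I\ \longrightarrow\ H(\gam^\star).
\]
Expanding $g$ at $\gam$ gives $\vect0=g(\gam^\star)=\vg-H(\gam)\ve+O(\|\ve\|^2)$. Therefore
\[
B(\ve+\vd)=\big(H(\gam)\ve-\vg\big)+\|\vg\|\ve=O(\|\ve\|^2).
\]
Since $\ve+\vd\in V$ and $H(\gam^\star)$ is positive definite on $V$, it follows that $\ve+\vd=O(\|\ve\|^2)$.

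In particular, the segment $[\gam,\gam+\vd]$ shrinks to $\gam^\star$. Uniformly for $\vxi$ in this segment,
\[
2(1-\sigma)B-H(\vxi)\ \longrightarrow\ (1-2\sigma)H(\gam^\star),
\]
and the limit is positive definite on $V$. So~\eqref{eq:crit} holds with $t=1$ for all small $\ve$. This proves both claims on some ball $\|\ve\|\le r$.

Outside this ball, \eqref{eq:B} gives $\|\vd\|\le1$, so $\|\ve+t\vd\|\le\|\ve\|+1\le(r^{-1}+r^{-2})\|\ve\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:outer}}

\begin{proof}
By~\eqref{eq:semidual}, wherever the inner loop stops, $X^{k+1}_{ij}$ equals $X^k_{ij}e^{-C_{ij}/\eta}$ times a positive factor depending only on $i$ and another depending only on $j$. Since $X^0_{ij}=a_ib_j$, for each $K\ge0$ there are vectors $\vect u,\vect w$ with $\log X^K_{ij}=u_i+w_j-KC_{ij}/\eta$. Also, $X^K$ has row sums $\va$ and hence total mass one. It follows that
\begin{equation}\label{eq:gibbs}
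D_\phi(Y,X^K)=\phi(Y)+\frac K\eta f(Y)-\va^\top\vect u-\vb^\top\vect w\qquad\text{for all }Y\in\Omega .
\end{equation}
For $K\ge1$, subtracting the case $Y=X^\star$ from the case $Y=\Xt^K$ gives
\begin{equation}\label{eq:key}
\frac K\eta\big(f(\Xt^K)-f^\star\big)+D_\phi(X^\star,X^K)=D_\phi(\Xt^K,X^K)+\phi(X^\star)-\phi(\Xt^K).
\end{equation}
Both terms on the left are nonnegative. On the right, $D_\phi(\Xt^K,X^K)\le\mu_{K-1}$ by the stopping test. By~\eqref{eq:gibbs} for $X^0$, we also have $\phi(X^\star)-\phi(\Xt^K)=D_\phi(X^\star,X^0)-D_\phi(\Xt^K,X^0)\le D_\phi(X^\star,X^0)$. This proves~\eqref{eq:gap}.

Now let $\mu_k\to0$. By~\eqref{eq:gap}, every cluster point of $\Xt^K$ in the compact set $\Omega$ is optimal. The choice of $X^\star$ and the continuity of $\phi$ then give $\liminf_K\phi(\Xt^K)\ge\phi(X^\star)$. So the right side of~\eqref{eq:key} has upper limit at most zero, and $D_\phi(X^\star,X^K)\to0$. Since also $D_\phi(\Xt^K,X^K)\to0$, Pinsker's inequality~\eqref{eq:pinsker} yields $X^K\to X^\star$ and $\Xt^K\to X^\star$.
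\end{proof}

\section{Explicit constants}\label{app:const}

This appendix is not used above. It gives estimates that hold whether or not entries are being discarded. The multiplicative comparison of Hessians in the proof is the standard quasi-self-concordance of the log-sum-exp function~\cite{bach,doikov}. We keep the notation of Appendix~\ref{app:proofs}.

\begin{proposition}
Let $\tau:=\eta\log(2-2\sigma)/\sqrt2$. At every inner iteration $t\ge\min\{1,\beta\tau\}$, and $t=1$ if $\|\vd\|\le\tau$. If $H(\gam)\succeq cI$ on $V$ with $c>0$, then
\[
\|\gam+\vd-\gam^\star\|\le\frac1c\Big(\frac1{2\eta^2}+\frac{1+1/m}{2\eta}\Big)\|\gam-\gam^\star\|^2 .
\]
\end{proposition}

The constant obtained in~\cite{pan} is $c^{-1}\big(3/\eta^2+(1+6\max_ia_i)/(2\eta)\big)$, for a particular admissible $c$. It is larger, since $\max_ia_i\ge1/m$.

\begin{proof}
We use $\Var_{\vect q}(\vz)=\min_s\sum_jq_j(z_j-s)^2$ and $\osc(\vz)\le\sqrt2\|\vz\|$. Taking $s$ to be the midpoint of the range of $\vz$ gives $\cH(Q)\preceq I/(2\eta)$, and hence $\|\vg\|\le\|\ve\|/(2\eta)$. The same formula shows that, for row-stochastic $Q,Q'$ and $\theta\in[0,1]$,
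\begin{equation}\label{eq:mono}
Q\ge\theta Q'\text{ entrywise}\quad\Longrightarrow\quad\cH(Q)\succeq\theta\,\cH(Q')\succeq\cH(Q')-\frac{1-\theta}{2\eta}I .
\end{equation}

By~\eqref{eq:semidual}, $P(\gam)\ge e^{-\sqrt2\|\vxi-\gam\|/\eta}P(\vxi)$ for all $\gam$ and $\vxi$. So~\eqref{eq:mono} gives $H(\vxi)\preceq e^{\sqrt2\|\vxi-\gam\|/\eta}H(\gam)$. Applied in both directions, with $1-e^{-x}\le x$, it also gives $\|H(\vxi)-H(\gam)\|\le\|\vxi-\gam\|/\eta^2$.

Thresholding removes mass at most $n\rho=\eta\|\vg\|/m<1$ from each row of $P=P(\gam)$. Thus $P\ge(1-n\rho)P_\rho$, and~\eqref{eq:mono} gives $\cH(P_\rho)\preceq H(\gam)+\|\vg\|I/m$. For the reverse comparison, take $s$ to be the mean of $\vz$ under row $i$ of $P_\rho$, and separate the kept entries from the removed ones:
\[
\Var_{P_{i\cdot}}(\vz)\le\sum_jP_{ij}(z_j-s)^2\le\Var_{[P_\rho]_{i\cdot}}(\vz)+n\rho\osc(\vz)^2 .
\]
Hence $H(\gam)\preceq\cH(P_\rho)+2\|\vg\|I/m\preceq B$ when $m\ge2$. When $m=1$, we have $P_\rho=P$. In both cases
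\[
H(\gam)\preceq B\preceq H(\gam)+(1+1/m)\|\vg\|I .
\]

If $t\le1$ and $t\|\vd\|\le\tau$, then $tH(\vxi)\preceq e^{\sqrt2\tau/\eta}H(\gam)\preceq2(1-\sigma)B$ for $\vxi\in[\gam,\gam+t\vd]$, so $t$ passes by Lemma~\ref{lem:step}. As $\|\vd\|\le1$, the claims on $t$ follow. Finally,
\[
c\|\ve+\vd\|\le\|B(\ve+\vd)\|\le\|H(\gam)\ve-\vg\|+\|B-H(\gam)\|\,\|\ve\|\le\Big(\frac1{2\eta^2}+\frac{1+1/m}{2\eta}\Big)\|\ve\|^2 .\qedhere
\]
\end{proof}

\end{document}
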